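# Optimistic Rates for Representation Learning with Unlimited Source Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The known optimistic rates for multi-task representation learning (MTRL) contain a term $\sqrt{LC/n}+C/n$ that no number of source tasks removes. Here $n$ is the sample size per task, $C$ is the squared Gaussian width of the task-specific predictors, and $L$ is the best source risk. We ask how much of this term is necessary, and answer for squared loss and tasks that share an input distribution. For well-specified tasks, the minimax limit is $\Theta(C/n)$ at every noise level, whereas empirical risk minimization can stay at $\sqrt{LC/n}$. For tasks with approximation error $A\ge n^{-2}$, the limit is $C/n+L^{1/3}(C/n)^{2/3}+(AL)^{1/4}(C/n)^{1/2}$, up to logarithms. The main tool is a dimension-free Jackson theorem: on a set of Gaussian complexity $w$, every 1-Lipschitz function is within $O(w/\sqrt n)$ of a polynomial of degree $n$.

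## 1 Introduction

In MTRL, a learner sees $n$ examples from each of $t$ source tasks. It selects a representation from a class $\mathcal H$, freezes it, and fits a predictor (a *head*) to a target task. Watkins, Ullah, Nguyen-Tang and Arora [2023] analyze the case where both stages use empirical risk minimization (ERM). For smooth losses and source heads from $\mathcal F$, the first stage contributes

$$\tilde O\left(\sqrt{\frac{L\,(C(\mathcal H)+tC(\mathcal F))}{nt}}+\frac{C(\mathcal H)+tC(\mathcal F)}{nt}\right)\tag{1}$$

to their transfer bound. Write $C=C(\mathcal F)$. As $t\to\infty$, (1) tends to $\sqrt{LC/n}+C/n$, which is the cost of fitting one source head. But the source heads are discarded before transfer. This suggests a question.

> *When source tasks are plentiful, what is the optimistic rate for the representation itself?*

The model of Watkins et al. gives all tasks the same input distribution, although their ERM analysis does not need this. Exploiting it changes the rate, and separates the two parts of $L$: label noise and approximation error. Our contributions are as follows.

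1. For well-specified tasks, the limit is $\Theta(C/n)$, with absolute constants and no dependence on the noise (Theorems 1 and 2). ERM does not attain it (Proposition 1).
2. We determine, up to logarithms, how this limit is approached when $\mathcal H$ has bounded complexity. The slow term becomes $\min\{\sqrt{LC/n},\,C/\log t\}$.
3. For approximation error $A\ge n^{-2}$, the limit is, up to logarithms,
$$\rho(L,A):=\frac Cn+L^{1/3}\Big(\frac Cn\Big)^{2/3}+(AL)^{1/4}\Big(\frac Cn\Big)^{1/2}\tag{2}$$
(Theorem 3). The limit of (1) is the special case $A=L$.
4. We prove a sharp polynomial approximation theorem in terms of Gaussian complexity alone (Theorem 4).

At constant noise, the best exponent of $1/n$ is therefore $1$ for exact models, $2/3$ for nearly exact models, and $1/2$ for constant approximation error.

### 1.1 Our techniques

**From tasks to polynomials.** Many tasks of size $n$ reveal the task average of every degree-$n$ polynomial in the conditional label law. The problem becomes one of approximating the quality of a representation by such a polynomial.

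**A Jackson theorem for Gaussian complexity.** In a well-specified model, the polynomial must be accurate only on a set of small Gaussian complexity. We smooth with a kernel whose frequencies lie in a multiple of the polar of that set. On those frequencies, plane waves are almost polynomials.

**Polynomial denoising.** Under misspecification, the polynomial must be controlled everywhere. We construct an unbiased virtual label whose law has degree $\tilde O(k)$ and whose variance is smaller by a factor of order $k^2$. Averaging $k$ labels gains only a factor $k$.

### 1.2 Related work

The closest works are Watkins et al. [2023] and Tripuraneni et al. [2020], who introduced task diversity. Linear structure permits stronger, specialized results; see Cai et al. [2026]. Aliakbarpour et al. [2024] show that bounded $n$ suffices for realizable classification with small non-realizability certificates, but their agnostic bound has the $n^{-1/2}$ rate. Alon et al. [2024] characterize the $t\to\infty$ limit of ERM in realizable classification. Yang et al. [2015] estimate a prior over a VC class from noiseless tasks. None of these removes the slow term for general heads.

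The failure of joint ERM is an instance of the phenomenon of Neyman and Scott [1948]. Tian et al. [2017] use moments and Jackson's theorem to learn a population of Bernoulli parameters at rate $1/n$. Our reduction extends their idea to function classes.

Multivariate Jackson theorems and band-limited kernels go back to Newman and Shapiro [1964] and Yudin [1976]. We know of no earlier version governed by Gaussian complexity. Our two kernels are inspired by quantum gradient estimation [Jordan, 2005] and quantum mean estimation [Montanaro, 2015], viewed through the polynomial method [Beals et al., 2001]. Positive operators like that of Lemma 2 appear in Gavrea [1996]. The lower bounds use moment matching [Lepski et al., 1999] and linear codes.

**Notation.** The symbols $c,c_0,c_1,\lesssim,O(\cdot)$ involve only absolute constants. The value of $c$ may change between lines.

## 2 Problem setup and preliminaries

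Labels lie in $[-1,1]$ and the loss is squared loss. Representations map $\mathcal X$ to $\mathcal Z$, and heads map $\mathcal Z$ to $[-1,1]$. A *model* is a list $M=(P_1,\dots,P_t)$ of source distributions. Each supplies $n\ge2$ independent examples.

**Assumption 1.**

- **A:** All tasks have the same, unknown, input marginal $P$.
- **B:** For some $1\le C\le n$ and all $N$, the worst-case Gaussian width satisfies
$$\sup_{z_1,\dots,z_N}\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\gamma_if(z_i)\le\sqrt{C/N},\qquad\gamma_i\ \text{i.i.d. }\mathcal N(0,1).$$
- **C:** There is a finite family $\Pi$ of partitions of $\mathcal X$, each with at most $K$ cells. For every $h\in\mathcal H$, some $\pi_h\in\Pi$ is such that every $f\circ h$ oscillates by at most $1/n$ on each of its cells.

Part C holds for Lipschitz heads on bounded finite-dimensional features when $\mathcal H$ has finite sup-norm covers: pull back a grid on the feature space through each member of a cover. Then $\log|\Pi|$ is a metric entropy of $\mathcal H$, and $\log K$ is the feature dimension times a logarithm. For a confidence level $\delta$, set
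$$\tau=t/\log(e|\Pi|/\delta).$$

Let $r_j(x)=\mathbb E_{P_j}[y\mid x]$, and let $\sigma^2$ be the task average of $\mathbb E(y-r_j(x))^2$. The best source risk available with $h$ is $\sigma^2+\mathrm{App}(h)$, where
$$\mathrm{App}(h)=\frac1t\sum_{j=1}^t\inf_{f\in\mathcal F}\|f\circ h-r_j\|_{L_2(P)}^2.$$

**Definition 1.** For $0\le A\le L\le1$, the class $\mathcal M(L,A)$ consists of the models satisfying Assumption 1.A in which $\mathrm{App}$ has a minimizer $h^*$ with $\mathrm{App}(h^*)\le A$ and $\sigma^2+\mathrm{App}(h^*)\le L$. Models in $\mathcal M(1,0)$ are *well-specified*. The *excess risk of a representation* is
$$\mathcal E(h)=\mathrm{App}(h)-\mathrm{App}(h^*).$$

**Task diversity.** The sources are $(\nu,\varepsilon)$-diverse if every $h$ admits target risk at most $L_{\rm target}+\mathcal E(h)/\nu+\varepsilon$, where $L_{\rm target}$ is the best target risk with $h^*$. Thus $\mathcal E$ is the source quantity that transfer bounds require.

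**The matching estimator.** Fix a class $\mathcal M$ and an integer $q\le n$.

1. Round each label at random to an adjacent point of $2^{-J}\mathbb Z$, preserving its mean, where $J=\lceil\log_2n\rceil$.
2. For $\pi,\pi'\in\Pi$, encode an example by its rounded label and its cell in the common refinement. Let $\hat\mu_{\pi\pi'}$ be the histogram, over tasks, of the encoded $q$-tuple of first examples. Let $\mu^M_{\pi\pi'}$ be its expectation under $M$.
3. Find any $M'\in\mathcal M$ with
$$\max_{\pi,\pi'}\|\hat\mu_{\pi\pi'}-\mu^{M'}_{\pi\pi'}\|_1\le\eta:=3\sqrt{(5K^2n)^q/\tau}.$$
Return an optimal representation $\hat h$ of $M'$. If there is no such $M'$, return anything.

## 3 Main Results

Our first result gives the fast rate at every noise level.

**Theorem 1.** *Under Assumption 1, let the model be well-specified and let $\tau\ge2$. Run the matching estimator with $\mathcal M=\mathcal M(1,0)$ and $q=\min\{n,\lfloor\log\tau/(c_0\log(Kn))\rfloor\}$. With probability at least $1-\delta$,*
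$$\mathcal E(\hat h)\lesssim\frac Cn+\frac{C\log(Kn)}{\log\tau}.$$

The estimator needs neither $C$ nor the noise level. Both terms of the bound are necessary.

**Theorem 2.** *Let $1\le C\le n$, $0\le L\le1$ and $t\ge1$. There are classes satisfying Assumption 1, with $|\mathcal H|=2$ and $K=O(n)$, for which every learner has a model in $\mathcal M(L,0)$ on which, with probability at least $1/3$,*
$$\mathcal E(\hat h)\gtrsim\frac Cn+\min\Big\{\sqrt{\frac{LC}n},\ \frac C{\log(2t)}\Big\}.$$

When $\mathcal H$ has bounded size and $K$ is polynomial in $n$, the better of (1) and Theorem 1 matches this bound for every $t$, up to logarithms. As $t\to\infty$, Theorems 1 and 2 match up to absolute constants. A different learner is needed to get there.

**Proposition 1.** *Let $C/n\le L\le1$. There are classes with $|\mathcal H|=2$ and models in $\mathcal M(L,0)$ for which, with probability tending to one as $t\to\infty$, every source ERM has $\mathcal E(\hat h)\ge\frac18\sqrt{LC/n}$.*

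**Transfer.** Suppose the sources are $(\nu,\varepsilon)$-diverse and the target heads satisfy Assumption 1.B with constant $C_0\ge1$. Run ERM on $m$ target examples on top of $\hat h$, and put $\Gamma_0=(C_0\log^3(em)+\log(1/\delta))/m$. If $\tau\ge(Kn)^{c_0n}$, then Theorem 1 and Fact 1 below give, with probability $1-2\delta$,
$$R_{\rm target}(\hat f_0,\hat h)-L_{\rm target}\lesssim\sqrt{L_{\rm target}\Gamma_0}+\Gamma_0+\frac{C}{\nu n}+\varepsilon.$$
The source risk no longer appears.

**Remark 1** (Other smooth losses). Suppose $\mathbb E[y\mid x]=\phi(f_j^*\circ h^*(x))$ for a known link $\phi$ with $\alpha\le\phi'\le1$ on $[-1,1]$. Suppose also that $f_j^*\circ h^*(x)$ minimizes, over $\mathbb R$, the conditional risk of an $H$-smooth loss. The excess loss of $g$ is then at most $\frac H{2\alpha^2}\|\phi\circ g-r_j\|^2$. By Gaussian contraction, Theorem 1 applies to $\phi\circ\mathcal F$, so its bound holds for this loss with an extra factor $H/\alpha^2$. This covers logistic regression.

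### 3.1 Misspecified tasks

**Theorem 3.** *Let $\rho$ be as in (2).*

*(a) Under Assumption 1, suppose $\tau\ge(Kn)^{c_0n}$. On every model in $\mathcal M(L,A)$, the matching estimator with $q=n$ and $\mathcal M=\mathcal M(L,A)$ satisfies $\mathcal E(\hat h)\lesssim\rho(L,A)\log^4n$ with probability at least $1-\delta$.*

*(b) Let $n^{-2}\le A\le L\le1$. There are classes satisfying Assumption 1, with $|\mathcal H|=2$ and $K=O(n)$, such that for every $t$ and every learner, some model in $\mathcal M(L,A)$ gives $\mathcal E(\hat h)\gtrsim\rho(L,A)/\log^2n$ with probability at least $1/3$.*

Take $C=L=1$. An approximation error of only $n^{-2}$ raises the limit from $n^{-1}$ to about $n^{-2/3}$.

### 3.2 A dimension-free Jackson theorem

For a bounded subset $T$ of a Euclidean space, let $w(T)=\mathbb E\sup_{u\in T}|\langle\gamma,u\rangle|$, where $\gamma$ is standard Gaussian.

**Theorem 4.** *For every 1-Lipschitz $\varphi:T\to\mathbb R$ and every $n\ge1$, there is a polynomial $p$ of degree at most $n$ with*
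$$\sup_T|p-\varphi|\lesssim w(T)/\sqrt n.$$
*For every $n$, this bound is attained up to an absolute constant.*

## 4 Proof Techniques

Complete proofs are in the appendices.

**Proof sketch for Theorem 1.** Approximate the distance to $\mathcal F\circ\hat h$ by a polynomial $p$, on the union of $\mathcal F\circ h^*$ and $\mathcal F\circ\hat h$. By Theorem 4, $p^2\lesssim C/q$ on the tasks of the fitted model. The true and fitted models nearly agree on the average of $p^2$. Hence the true tasks are, on average, close to $\mathcal F\circ\hat h$.

**Proof sketch for Theorem 3.** Degree $n$ pays for about $n/k$ virtual labels of variance $L/k^2$. The single-task optimistic rate then gives
$$\sqrt{(A+L/k^2)\,Ck/n}+Ck/n.$$
Optimizing over $k$ yields (2).

**Proof sketch for the lower bounds.** The two representations correspond to distant cosets of a linear code, so small sets of bits reveal nothing. Under misspecification, rare outlying tasks also hide each bit from all moments of order below $2k$.

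## 5 Discussion

The improvements are statistical, and we claim no efficient algorithm. They also require very many tasks. This cannot be avoided: by Theorem 2, the head term of (1) is optimal, up to logarithms, while $\log t\lesssim\sqrt{nC/L}$.

Our upper bounds allow the noise law to vary across tasks. The examples in Theorem 2 obey the stricter model of Watkins et al., in which one channel maps the head's output to the label. They are also $(1,0)$-diverse, so that lower bound holds for the target risk of any frozen representation. The examples in Theorem 3(b) use the wider model of Definition 1.

## 6 Conclusion

With enough well-specified tasks, label noise has no effect on the worst-case rate for learning a representation. With misspecified tasks, noise and approximation error enter separately through (2). We leave open the range $0<A<n^{-2}$, the need for the factor $\log(Kn)$ in Theorem 1, and the case of unrelated input marginals.

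# Appendices

## A Additional preliminaries

**Fact 1** (Srebro et al. [2010], Theorem 1, for squared loss). *Consider a $[-1,1]$-valued class satisfying Assumption 1.B, and $N$ i.i.d. examples with labels bounded by an absolute constant. Put $\Gamma=(C\log^3(eN)+\log(1/\delta))/N$. With probability $1-\delta$, every $g$ in the class satisfies*
$$R(g)\le\hat R(g)+c\sqrt{\hat R(g)\Gamma}+c\Gamma.$$
*For the empirical risk minimizer, the same bound holds with $\inf R$ in place of $\hat R(g)$.*

**Fact 2** (Vershynin [2018], Theorem 9.1.1). *If $G$ has $n$ rows and i.i.d. $\mathcal N(0,1/n)$ entries, then $\mathbb E\sup_{u\in T}\big|\|Gu\|-\|u\|\big|\lesssim w(T)/\sqrt n$.*

We write $\mathsf T_k$ for the Chebyshev polynomial. A polynomial of degree $k$ bounded by 1 on $[-1,1]$ is bounded by $\mathsf T_k(x)\le(2x)^k$ at every $x\ge1$.

## B Proof of Theorem 4

Sharpness is proved in Appendix E.1. Write $w=w(T)$ and note that $\|u\|\le2w$ on $T$. The cases $w=0$ and $n=1$ are therefore trivial.

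**Step 1: if $T\subset\mathbb R^D$, error $O(\sqrt D\,w/n)$ is attainable.** Extend $\varphi$ to a 1-Lipschitz function on $\mathbb R^D$, and subtract a constant so that $\varphi(0)=0$. Put
$$d=\lfloor n/2\rfloor,\qquad\Lambda=d/8,\qquad\|\omega\|_T=\sup_{u\in T}|\langle\omega,u\rangle|.$$
Let $g$ be the density of $\mathcal N(0,s^2I)$ with $s=\Lambda/(2w)$. Define
$$\chi(\omega)=a\sqrt{g(\omega)}\,\big(1-\|\omega\|_T/\Lambda\big)_+,$$
where $a$ makes $\|\chi\|_2=1$. The last factor has mean at least $1/2$ under $g$, so $a\le2$. That factor is $(2w/\Lambda)$-Lipschitz, and $\|\nabla\sqrt g\|_2=\sqrt D/(2s)$. Hence
$$\|\nabla\chi\|_2\le6\sqrt D\,w/\Lambda.\tag{3}$$

Let $E(x)=\sum_{l\le d}(-ix)^l/l!$ and $\zeta(x)=e^{ix}E(x)$. Then $\zeta(0)=1$ and $|\zeta'(x)|=|x|^d/d!$. Since $\Lambda^d/d!\le(e/8)^d\le e^{-d}$,
$$|\zeta'(x)|\le e^{-d},\qquad|\zeta(x)-1|\le e^{-d}\qquad\text{for }|x|\le\Lambda.\tag{4}$$
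Now define
$$\Psi_u(v)=(2\pi)^{-D/2}\int e^{i\langle\omega,v\rangle}E(\langle\omega,u\rangle)\chi(\omega)\,d\omega,\qquad p(u)=\int\varphi(v)|\Psi_u(v)|^2\,dv.$$
Every monomial times $\chi$ is square integrable together with its gradient. So the integrals converge, and $p$ is a real polynomial of degree at most $2d\le n$.

Fix $u\in T$. The function $\Psi_u(u+\cdot)$ is the inverse Fourier transform of $\chi_u(\omega):=\chi(\omega)\zeta(\langle\omega,u\rangle)$. On the support of $\chi$ we have $|\langle\omega,u\rangle|\le\Lambda$. Plancherel's identity, (3) and (4) give
$$\big|\|\Psi_u\|_2^2-1\big|\le3e^{-d},$$
$$\Big(\int\|v-u\|^2|\Psi_u(v)|^2dv\Big)^{1/2}=\|\nabla\chi_u\|_2\le2\|\nabla\chi\|_2+2we^{-d}.$$
By Cauchy–Schwarz,
$$|p(u)-\varphi(u)|\le\int\|v-u\|\,|\Psi_u(v)|^2dv+3e^{-d}|\varphi(u)|\lesssim\sqrt D\,w/n.$$

**Step 2: reduction to $D=n$.** Take $G$ as in Fact 2. Conditionally on $\gamma$, the vector $G^\top\gamma$ is Gaussian with covariance $\|\gamma\|^2I/n$, so $\mathbb E\,w(GT)\le w$. Apply Fact 2 to $T-T$. By Markov's inequality, some $G$ satisfies $w(GT)\le3w$ and
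$$\|u-u'\|\le\|Gu-Gu'\|+\epsilon\quad\text{for all }u,u'\in T,\qquad\epsilon=cw/\sqrt n.$$
The function $\psi(z)=\inf_{u'\in T}\{\varphi(u')+\|z-Gu'\|\}$ is 1-Lipschitz, and $\varphi(u)-\epsilon\le\psi(Gu)\le\varphi(u)$ on $T$. Apply Step 1 to $\psi$ on $GT\subset\mathbb R^n$ and compose the resulting polynomial with $G$. ∎

## C The matching estimator

### C.1 Comparing the true and fitted models

Each histogram has at most $(5K^2n)^q$ bins, so its expected $\ell_1$ error is at most $\sqrt{(5K^2n)^q/t}$. Changing one task moves that error by at most $2/t$. By McDiarmid's inequality and a union bound over $\Pi^2$, the true model $M$ is feasible with probability at least $1-\delta$. We work on this event, and the rest of the argument is deterministic.

Use the cells of the common refinement of $\pi_{h^*}$ and $\pi_{\hat h}$. For these cells, $\|\mu^M-\mu^{M'}\|_1\le2\eta$. Call a cell $I$ *heavy* if $P(I)\ge p_0:=1/(2nK^2)$. Let $\bar P$ be $P$ conditioned on the heavy cells, and let $P'$ be the marginal of $M'$.

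Assume $q\ge1$ and $\tau\ge(Kn)^{c_0q}$, with $c_0$ large. Then $P'$ charges every heavy cell. As distributions on cells, both $P$ and $P'$ are within $O(1/n)$ of $\bar P$ in $\ell_1$.

Let $Q_j=(Q_j(y\mid I))$ collect the conditional laws of the rounded label of task $j$ on heavy cells. Define $Q'_j$ in the same way for $M'$.

**Lemma 1.** *Let $\Phi$ be a polynomial of degree at most $q$ with $|\Phi(Q)|\le B$ for all collections $Q$ of conditional laws. Then*
$$\Big|\frac1t\sum_j\Phi(Q_j)-\frac1t\sum_j\Phi(Q'_j)\Big|\le B\,(Kn)^{c_1q}/\sqrt\tau.$$

*Proof.* Let $l\le q$. Because the marginal is shared, $\frac1t\sum_j\prod_{i\le l}Q_j(y_i\mid I_i)$ is a conditional probability under $\mu^M$: that of labels $y_1,\dots,y_l$ given cells $I_1,\dots,I_l$. The conditioning event has probability at least $p_0^q$. The same identity holds for $M'$. So the two averages of any monomial differ by at most $4\eta/p_0^q$.

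It remains to bound the coefficients of $\Phi$. Eliminate one probability per cell, leaving $V\le4nK^2$ variables. The cube $[0,1/(4n)]^V$ consists of valid conditional laws. Expand $\Phi$ in products of Chebyshev polynomials adapted to this cube. There are at most $(V+1)^q$ terms, and by orthogonality each coefficient is at most $2^qB$ in absolute value. The monomial coefficients of each product have $\ell_1$ norm at most $(24n)^q$. Multiplying these bounds proves the lemma. ∎

### C.2 Proof of Theorem 1

It suffices to show $\mathcal E(\hat h)\lesssim C/q$. Since $\mathcal E\le4$, we may assume that $q/C$ exceeds a large constant.

Let $u(Q)$ be the vector indexed by heavy cells with entries $\sqrt{\bar P(I)}\sum_yy\,Q(y\mid I)$. Define three subsets of the unit ball:

- $T_1$ is the closure of $\{(\sqrt{\bar P(I)}\,\mathbb E_P[f\circ h^*\mid I])_I:f\in\mathcal F\}$;
- $T_2$ is the closure of $\{(\sqrt{\bar P(I)}\,\mathbb E_{P'}[f\circ\hat h\mid I])_I:f\in\mathcal F\}$;
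- $T_3=\{(\sqrt{\bar P(I)}\,a_I)_I:\max_I|a_I|\le1/K\}$.

Both models are well-specified and rounding is unbiased. Hence $u(Q_j)\in T_1$ and $u(Q'_j)\in T_2$.

For any points $z_I$, we have $\mathbb E\sup_f\sum_I\gamma_I\sqrt{\bar P(I)}f(z_I)\le\sqrt C$. For rational weights, this is Assumption 1.B with repeated points; the general case follows by continuity. Draw $z_I$ as the feature of a random point of $I$ and apply Jensen's inequality. This gives $\mathbb E\sup_{u\in T_i}\langle\gamma,u\rangle\le\sqrt C$, and so $w(T_i)\le2\sqrt C+1$, for $i=1,2$. There are at most $K^2$ cells, so $w(T_3)\le1$. Therefore $T=T_1\cup T_2\cup T_3$ has $w(T)\le7\sqrt C$.

Theorem 4 gives a polynomial $p$ of degree at most $q/2$ with
$$|p-\mathrm{dist}(\cdot,T_2)|\le\epsilon:=c\sqrt{C/q}\le1\quad\text{on }T.$$
In particular, $|p|\le3$ on $T_3$. Every $u(Q)$ lies in $KT_3$. Chebyshev's bound along lines through the origin shows that $\Phi(Q)=p(u(Q))^2$ is at most $9(2K)^q$ on all conditional laws. For $c_0$ large, Lemma 1 yields
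$$\frac1t\sum_j\mathrm{dist}(u(Q_j),T_2)^2\le\frac2t\sum_j\Phi(Q_j)+2\epsilon^2\le\frac2t\sum_j\Phi(Q'_j)+\frac2n+2\epsilon^2\le4\epsilon^2+\frac2n.$$

On each cell, $r_j$ (almost everywhere) and every $f\circ\hat h$ oscillate by at most $1/n$. The cells that are not heavy have total mass at most $1/(2n)$. So the left side is at least $\mathrm{App}(\hat h)-O(1/n)$, and $\mathrm{App}(\hat h)=\mathcal E(\hat h)$. ∎

## D Proof of Theorem 3(a)

A *polynomial kernel* of degree $d$ is a family of probability laws that is a polynomial of degree at most $d$ in its parameter, with finite signed measures as coefficients. Degrees add when kernels are run independently. Post-processing does not increase the degree.

**Lemma 2.** *For every integer $k\ge1$, there is a polynomial kernel of degree $3k$ with parameter $p\in[0,1]$ whose output $\hat p\in[0,c]$ has mean $p$ and variance at most $cp/k^2$.*

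*Proof.* Let $\xi\in[-\pi/2,\pi/2]$ have density proportional to $(\sin k\xi/\sin\xi)^6$. The normalizer is $\gtrsim k^5$, and $\int\xi^4\min\{k,2/|\xi|\}^6d\xi\lesssim k$. Hence $\mathbb E\xi^4\le\vartheta^2$ and $\mathbb E\xi^2\le\vartheta$, where $\vartheta=c/k^2$.

Write $p=\sin^2\alpha$ and put $U=\sin^2(\alpha+\xi)$. The density of $\xi$ is a cosine polynomial in $2\xi$ of degree $3(k-1)$, and the law of $U$ is even in $\alpha$. Since $\cos2l\alpha=\mathsf T_l(1-2p)$, this law is a polynomial kernel of degree $3(k-1)$.

Let $W=U-p$. Then $|\mathbb EW|=|\cos2\alpha|\,\mathbb E\sin^2\xi\le\vartheta$. Also $|\sqrt U-\sqrt p|\le|\xi|$, so $W^2\le8\xi^2U+2\xi^4$. With $Z=U+10\vartheta$ and $z=p+10\vartheta$,
$$\mathbb E\frac1Z=\frac1z-\frac{\mathbb EW}{z^2}+\frac1{z^2}\mathbb E\frac{W^2}Z\le\frac{p+20\vartheta}{(p+10\vartheta)^2}.$$
Thus $p\,\mathbb E[1/Z]\le1$.

Give each set $S\subset(0,\infty)$ the probability $p\,\mathbb E[\mathbf 1\{Z\in S\}/Z]$, and put the remaining mass at zero. This is a polynomial kernel of degree $3k-2$. Its mean is $p$, and its second moment is $p\,\mathbb EZ\le p^2+11\vartheta p$. ∎

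**Lemma 3.** *For a law $Q$ on rounded labels, there is a polynomial kernel of degree $O(k\log n)$ whose output $\tilde y$ is bounded by an absolute constant, has the mean of $Q$, and has variance $\lesssim\mathrm{Var}(Q)/k^2$.*

*Proof.* Draw $y_0\sim Q$, which costs one degree. Expand the positive and negative parts of $y-y_0$ in binary:
$$y-y_0=\sum_{l=-1}^J2^{-l}\big(B_l^+(y)-B_l^-(y)\big).$$
Given $y_0$, each $p_l^\pm=Q(B_l^\pm=1)$ is linear in $Q$. Apply Lemma 2 independently to these probabilities and set $\tilde y=y_0+\sum_l2^{-l}(\hat p_l^+-\hat p_l^-)$.

Given $y_0$, this output has the mean of $Q$. Its conditional variance is at most
$$ck^{-2}\sum_l4^{-l}(p_l^++p_l^-)\le ck^{-2}\,\mathbb E_{y\sim Q}(y-y_0)^2.$$
Averaging over $y_0$ finishes the proof. ∎

*Proof of Theorem 3(a).* Set
$$\kappa=\max\big\{1,\min\{\sqrt{L/A},\,(Ln/C)^{1/3}\}\big\},\tag{5}$$
reading $L/0$ as $\infty$. Let $k=\lceil\kappa\rceil$ and $N=\lfloor n/(ck\log n)\rfloor$, so that $N$ copies of Lemma 3 have total degree at most $n$. Put $\Gamma=C\kappa\log^4n/n$. We will show
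$$\mathcal E(\hat h)\lesssim\sqrt{(A+L/\kappa^2)\Gamma}+\Gamma.\tag{6}$$
If $N=0$, then $\Gamma\gtrsim1$ and (6) is trivial, so assume $N\ge1$.

Fix a point $x_I$ in each heavy cell. For $h\in\{h^*,\hat h\}$, define
$$a_h(Q)=\inf_f\sum_I\bar P(I)\big(f\circ h(x_I)-\mathbb E_Q[y\mid I]\big)^2,\qquad s(Q)=\sum_I\bar P(I)\,\mathrm{Var}_Q(y\mid I).$$
In either model, the best risk with $h$ on a task with conditional laws $Q$ is $a_h(Q)+s(Q)+O(1/n)$. This follows from Assumption 1.C and the bounds on the marginals.

Write $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ for task averages in $M$ and $M'$. Up to additive terms $O(1/n)$,
$$\langle a_{\hat h}-a_{h^*}\rangle=\mathcal E(\hat h),\qquad\langle s\rangle\le L,\qquad\langle a_{h^*}\rangle\le A,\tag{7}$$
where the last bound uses Jensen's inequality within cells. The same relations hold in $M'$ with the two representations exchanged. Let $\mathcal E'\ge0$ be the excess risk of $h^*$ in $M'$.

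Draw $I_1,\dots,I_N$ from $\bar P$, and draw $\tilde y_i$ by applying Lemma 3 to $Q(\cdot\mid I_i)$. Then
$$\Phi_h(Q)=\mathbb E\inf_f\frac1N\sum_i\big(f\circ h(x_{I_i})-\tilde y_i\big)^2$$
is a polynomial of degree at most $n$, bounded by an absolute constant. The best population risk for these virtual examples is $a_h(Q)+v(Q)$, where $v(Q)\lesssim s(Q)/k^2$ does not depend on $h$. Fact 1 with $\delta=1/n$, followed by Jensen's inequality, gives
$$0\le a_h+v-\Phi_h\le c\sqrt{(a_h+v)\Gamma}+c\Gamma.\tag{8}$$

By Lemma 1, $\langle\Phi_{\hat h}-\Phi_{h^*}\rangle\le\langle\Phi_{\hat h}-\Phi_{h^*}\rangle'+1/n$. Insert (7) and (8) on both sides and use concavity of the square root. With $X=\mathcal E(\hat h)+\mathcal E'$, we obtain
$$X\lesssim\sqrt{(A+X+L/k^2)\Gamma}+\Gamma,$$
which implies (6).

Finally, (5) gives $A\le L/\kappa^2$, $\sqrt{LC/(\kappa n)}\le\rho$ and $C\kappa/n\le\rho$. So (6) is $O(\rho\log^4n)$. ∎

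## E Lower bounds

### E.1 Two cosets

**Lemma 4.** *For every even $D$, there are a subspace $V_0\subset\mathbb F_2^D$ of dimension $D/2$ and a coset $V_1$ such that the distance between $V_0$ and $V_1$, and the weight of every nonzero word of $V_0^\perp$, exceed $D/10$.*

*Proof.* A Hamming ball of radius $D/10$ has at most $2^{0.47D}<2^{D/2}$ points. So such balls around a subspace of dimension at most $D/2$ never cover $\mathbb F_2^D$. Build $V_0^\perp$ by repeatedly adjoining an uncovered vector. Then translate $V_0$ by a vector that its own balls do not cover. ∎

Under the uniform law on either coset, any $D/10$ or fewer coordinates are therefore independent uniform bits.

This proves sharpness in Theorem 4. Take $D=10n$, identify $\mathbb F_2^D$ with $T=\{\pm1\}^D$, and let $\varphi$ be the Euclidean distance to $V_0$. Then $\varphi\ge2\sqrt n$ on $V_1$, while polynomials of degree $n$ have equal means on the two cosets. The error is thus at least $\sqrt n=w(T)/(10\sqrt n)$.

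We realize two function classes $\mathcal G_0,\mathcal G_1$ on a finite set $\mathcal X$ as follows. Put $h_\beta(x)=(\beta,x)$ for $\beta\in\{0,1\}$. Let $\mathcal F$ contain all $f$ with $f\circ h_\beta\in\mathcal G_\beta$ for both $\beta$. If the functions are bounded by $b$, grouping repeated points and using Cauchy–Schwarz bounds the width by $b\sqrt{2|\mathcal X|/N}$. Assumptions 1.B and 1.C then hold, with $K=|\mathcal X|$, provided
$$2|\mathcal X|b^2\le C.\tag{9}$$
In all the examples below, $P$ is uniform.

### E.2 Proof of Theorem 2

Let $\mathcal X=[D]$, $b^2=C/(2D)$ and $\mathcal G_\beta=\{x\mapsto b(-1)^{v_x}:v\in V_\beta\}$. Draw $\beta$ uniformly, then draw the $t$ regression functions independently and uniformly from $\mathcal G_\beta$. Every such task has the same excess risk under $h_{1-\beta}$, and it is at least $4b^2/10=C/(5D)$.

For the term $C/n$, take $D=10n$ and noiseless labels. The data law does not depend on $\beta$, so every learner errs with probability $1/2$.

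For the other term, we may assume $L\ge C/n$. Let $D$ be the smallest even integer that is at least
$$\max\big\{2^{10}\sqrt{nC/L},\ \log_2(32t)\big\}.$$
If $D>10n$, the first example already suffices. Otherwise use labels in $\{\pm\sqrt L\}$, which is possible because $b^2\le L$.

Condition on one task's inputs, and let $n_x$ count the occurrences of $x$. Let $\mu_x^\pm$ be the joint law of the labels at $x$ when their mean is $\pm b$. Write $\mu_x^\pm=\bar\mu_x(1\pm e_x)$, where $\bar\mu_x$ is the average of the two laws. Under $\bar\mu_x$, the function $e_x$ has mean zero, and Cauchy–Schwarz gives
$$\mathbb Ee_x^2=1-\sum\frac{\mu_x^+\mu_x^-}{\bar\mu_x}\le1-\Big(\sum\sqrt{\mu_x^+\mu_x^-}\Big)^2=1-(1-b^2/L)^{n_x}\le\frac{n_xb^2}L.$$

Averaged over a coset, the density with respect to $\prod_x\bar\mu_x$ is $\sum_{a\in V_0^\perp}\pm\prod_{x:a_x=1}e_x$. These products are orthogonal. Over the inputs, $\mathbb E\prod_{x:a_x=1}n_x\le(n/D)^{|a|}$. So, for either $\beta$, the $\chi^2$ divergence of one task from a common reference law is at most
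$$\sum_{a\in V_0^\perp\setminus\{0\}}\Big(\frac{nC}{2D^2L}\Big)^{|a|}\le2^{D/2}\,2^{-21D/10}\le2^{-D}\le\frac1{32t}.$$
By Pinsker's inequality, each full data law is within $1/8$ of the reference in total variation. Every learner thus errs with probability at least $3/8$. Some fixed list of tasks attains this average. ∎

### E.3 Proof of Theorem 3(b)

If $L<C/n$, or if $n$ is below an absolute constant, then $\rho\lesssim C/n$ and the first example of E.2 applies. Otherwise take $\kappa$ from (5) and set
$$R=\lceil8\log n\rceil,\quad k=\lceil2R\kappa\rceil\le n,\quad s=\frac{\sqrt L}2,\quad Z=\frac{sR}k,\quad\lambda=\sqrt{\frac{C\kappa^3}{Ln}}\le1.$$
Let $D\le7n/k$ be the smallest even integer that is at least $5n/k$.

**Hiding one bit.** For $-4k<l\le4k$, put $\theta_l=\pi l/(4k)$ and $z_l=s\sin\theta_l$. Let
$$W(\theta)=\mathsf T_k(1+\cos\theta-\cos\theta_R)^2.$$
The alternating sum over these nodes annihilates trigonometric polynomials of degree below $4k$, and $W$ has degree $2k$. Hence
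$$\sum_l(-1)^lW(\theta_l)z_l^a=0\qquad\text{for }0\le a<2k.$$
Let $\xi_0$ and $\xi_1$ be the laws proportional to $W(\theta_l)$ on even and on odd $l$. They have the same normalizer, and they give $z_l$ the same moments of every order below $2k$.

For $|l|>R$ we have $W(\theta_l)\le1$. On the other hand, $\mathsf T_k(1+x)\ge\frac12(1+\sqrt{2x})^k$ and $\theta_R\le\pi/4$ give
$$W(0)\ge\tfrac14\big(1+2\sin(\theta_R/2)\big)^{2k}\ge\tfrac14e^{k\theta_R}\ge n^6/4.$$
So both laws put mass at most $16kn^{-6}$ on $|l|>R$. The points $z_l$ with $|l|\le R$ lie in $[-Z,Z]$ and are at least $s/(2k)$ apart.

**Tasks and heads.** Let $\mathcal X=[D]\times\{1,2\}$. For a vector $u$ of indices, define
$$r_u(i,1)=\sqrt{1-\lambda}\,Z,\qquad r_u(i,2)=z_{u_i}.$$
Call $u$ *regular* if $\max_i|u_i|\le R$. For regular $u$, define
$$g_u(i,1)=\sqrt{1-\lambda}\Big(Z-\sqrt{Z^2+\lambda z_{u_i}^2}\Big),\qquad g_u(i,2)=\lambda z_{u_i}.$$
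Let $\mathcal G_\beta=\{g_u:u\text{ regular},\ u\bmod2\in V_\beta\}$. We have $|g_u|\le\lambda Z$ and $4D\lambda^2Z^2\le7CR^2\kappa^3/k^3\le C$, so (9) holds. Direct expansion gives
$$\|r_u-g_{u'}\|^2=\frac1{2D}\sum_i\Big[(1-\lambda)(Z^2+z_{u_i}^2)+\lambda(z_{u_i}-z_{u'_i})^2\Big].\tag{10}$$

Draw $\beta$ uniformly. For each task, draw $v$ uniformly from $V_\beta$, then draw $u_i\sim\xi_{v_i}$ independently. Use labels in $\{\pm s\}$ with regression function $r_u$.

**Indistinguishability.** Given a task's inputs, the probability of its labels is a polynomial of degree at most $n$ in the $z_{u_i}$. In each monomial, at most $n/(2k)\le D/10$ variables have exponent $2k$ or more. Given $v$, the expectation of that monomial thus depends on at most $D/10$ bits. So the data law does not depend on $\beta$, and every learner returns $h_{1-\beta}$ with probability $1/2$.

**Risks.** A task is irregular with probability at most $16kDn^{-6}\le112n^{-5}$. By Markov's inequality, with probability at least $5/6$ the irregular fraction is at most $n^{-3}$. Work on this event.

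By (10), a regular task has squared distance at most $(1-\lambda)Z^2$ from $\mathcal G_\beta$. This is at most $A/16$, because either $\lambda=1$ or $\kappa=\sqrt{L/A}$. Hence $\mathrm{App}(h_\beta)\le A/16+4n^{-3}\le A$. Every head has risk at most $(s+\lambda Z)^2\le L$. The model therefore lies in $\mathcal M(L,A)$.

By (10) and Lemma 4, replacing $\mathcal G_\beta$ with $\mathcal G_{1-\beta}$ raises the squared distance of a regular task by at least $\lambda s^2/(80k^2)$. Consequently,
$$\mathcal E(h_{1-\beta})\ge\frac{\lambda s^2}{160k^2}-\frac4{n^3}\gtrsim\frac1{R^2}\sqrt{\frac{LC}{\kappa n}}\gtrsim\frac{\rho(L,A)}{\log^2n}.$$
Here we used $\sqrt{LC/(\kappa n)}\ge\rho/3\ge1/(3n)$. This event and a wrong output occur together with probability at least $1/2-1/6$. Averaging yields a fixed model with the required property. ∎

### E.4 Proof of Proposition 1

Let $D=\lfloor\sqrt{nC/L}\rfloor\le n$, $\mathcal X=[D]$ and $b^2=LD/(4n)$. The heads take the value $0$ at $0$ and arbitrary values $\pm b$ on $[D]$. Since $Db^2\le C$, Assumption 1.B holds. Let $h_0\equiv0$ and $h_1(x)=x$. In every task, the label is an independent uniform element of $\{\pm\sqrt L\}$. Then $h_0$ is well-specified and $\mathcal E(h_1)=b^2\ge\frac18\sqrt{LC/n}$.

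Let $S_x$ be the sum of one task's labels at $x$. Its best training loss is $L$ with $h_0$, and $L+b^2-\frac{2b}n\sum_x|S_x|$ with $h_1$. We have $\mathbb ES_x^2=Ln/D$ and $\mathbb ES_x^4\le4(Ln/D)^2$. By Hölder's inequality, $\mathbb E|S_x|\ge\frac12\sqrt{Ln/D}$. The expected training loss with $h_1$ is therefore at most $L-b^2$. By the law of large numbers, ERM selects $h_1$ with probability tending to one. ∎
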